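# A square-root law for the regions of stability in bilevel problems with a perturbed discrete lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel problems in which a leader with a fixed number $k$ of variables acts on the objective of a discrete follower. The linear costs of the follower carry independent noise with densities at most $1/\sigma$, $\sigma\le1$. Let the follower minimize $F(x)-x^\top By$ plus noise over a subset of $\{0,\dots,U\}^n$, where $y\in[0,1]^k$ and the entries of $B$ lie in $[-1,1]$. For every such subset and every $F$, the expected number of regions of stability is $O((nU/\sqrt\sigma)^k)$. Strongly convex quadratic followers attain this order if $\sigma$ is small, but not exponentially small in $n/k$. For differentiable strongly convex $F$ and a full-dimensional convex leader set, an expected number of follower calls of the same order almost surely finds all regions. This reduces the global solution of the perturbed problem to explicit problems in $k$ variables. If the leader also enters arbitrarily many inequality constraints, the data are Lipschitz in $y$, and these constraints receive uniform noise, a polynomial bound persists. The exponent of $1/\sigma$ then rises from $k/2$ to $k$, and this is unavoidable.

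**Key words:** Bilevel programming, discrete parametric optimization, regions of stability, smoothed analysis, global optimization.

## 1 Introduction

In a bilevel problem a leader fixes a vector $y$, a follower answers with an optimal solution $x$ of a problem depending on $y$, and the leader's cost depends on both [6]. Fanghänel [9] considers a follower who minimizes $F(x)-y^\top x$ over a discrete set, with $F$ strongly convex. The parameter space is then covered by convex regions of stability, on each of which one feasible point is optimal. She obtains local optimality conditions from the regions that meet at a given point.

For a global solution one would like to know how many regions there are and how to find them. Polynomial algorithms exist for certain linear mixed-integer bilevel problems with a fixed number of follower variables [12]. Fixing the number of leader variables does not help in the worst case. Integer linear bilevel programming is $\Sigma_2^p$-complete with one leader variable [20], and Example 1 below has one leader variable and $2^n$ regions.

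We show that a little noise, in the sense of smoothed analysis [19], removes this obstacle, and we determine how many regions remain. Let the cost coefficients of the follower receive independent noise with densities at most $1/\sigma$. For an integer follower as in the abstract, the largest possible expected number $\mathbb EN$ of regions satisfies

$$\Big(\frac{nU}{60k\sqrt\sigma}\Big)^k\le\ \sup\mathbb EN\ \le\Big(\frac{5nU}{\sqrt\sigma}\Big)^k$$

whenever $n\ge3k$ and $4^{-\lfloor n/(3k)\rfloor}\le\sigma\le1/25$. For fixed $k$ this settles the order in $n$, $U$ and $\sigma$ simultaneously. The upper bound is a special case of a theorem for arbitrary finite sets and objectives that are concave in $y$ with bounded slopes. In the integer case it leads to a global algorithm whose expected number of follower calls has the same order. We also treat leaders who enter the constraints. All these statements concern the perturbed instance, and the bounds are polynomial only for fixed $k$.

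The closest earlier results count Pareto optima or vertices of projections. For binary problems with one arbitrary objective and $k$ perturbed linear ones, the expected number of Pareto optima is $O((n^2/\sigma)^k)$. This was proved for $k=1$ in [2] and, following [16], for all $k$ and quasiconcave densities in [5]. Our bound is the square root of this one, and only one objective has to be perturbed. With one perturbed objective, counting Pareto optima cannot succeed for $k\ge2$: if $B$ has columns $b$ and $-b$ with $b^\top x$ injective, every feasible point is Pareto optimal.

Smoothed bounds for projections of integer polytopes are given in [11, 17]. There the whole subspace is perturbed, and the planar bound of [17] is linear in the reciprocal noise level. The stability radius at a single perturbed cost vector is studied in [10], and the related winner gap in [3]. A square-root dependence on the noise also occurs for the simplex method, in a different model [1].

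Our starting point is Lemma 1 of [9], where strong convexity and discreteness together make a feasible point optimal with a margin. We show that noise can be exchanged for an additional strongly convex term, which creates such margins. Shifting a random cost vector according to the solution under consideration is also the idea of Ta-Shma's proof of the isolation lemma [21]. The square root comes from Minty's parametrization of a monotone graph [14], used much as in Dudley's approximation of convex bodies [7].

Section 2 states the problem and Section 3 contains two lemmas. The upper bound is proved in Section 4 and its sharpness in Section 5. Section 6 gives the algorithm, and Section 7 deals with constraints that depend on the leader.

The symbol $\|\cdot\|$ denotes the Euclidean norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$. Running times count arithmetic operations and comparisons on real numbers.

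## 2 A bilevel problem with perturbed discrete lower level

We consider

$$\min\{g(x,y):y\in Y,\ x\in\Psi(y)\},\qquad \Psi(y)=\operatorname{Argmin}\{f(x,y)+\xi^\top x:x\in S\},\tag{1}$$

under the following assumptions.

1. $Y\subseteq[0,1]^k$ is nonempty and compact, and each $g(x,\cdot)$ is continuous.
2. $S\subset\mathbb R^n$ is finite, $|S|\ge2$, and distinct points of $S$ have distance at least $\omega>0$. We write $S\subseteq\prod_i[a_i,b_i]$ and $D=\sum_i(b_i-a_i)$.
3. There is $L>0$ such that for all $x\in S$ and $y\in[0,1]^k$ some $p\in[-L,L]^k$ satisfies
$$f(x,y')\le f(x,y)+p^\top(y'-y)\qquad\forall y'\in[0,1]^k.$$
4. The variables $\xi_1,\dots,\xi_n$ are independent and have densities bounded by $1/\sigma$.

No assumption is made on how $f$ and $g$ depend on $x$. As in [9], the optimistic and pessimistic solution functions are

$$\phi_o(y)=\min_{x\in\Psi(y)}g(x,y),\qquad\phi_p(y)=\max_{x\in\Psi(y)}g(x,y).$$

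**Definition 1.** *The region of stability of $x\in S$ is $Y_x=\{y\in Y:x\in\Psi(y)\}$. We call $x$ a response if $Y_x\neq\emptyset$. The number of responses is denoted by $N$.*

We speak of the *integer bilinear case* if

$$S\subseteq\{0,\dots,U\}^n,\qquad f(x,y)=F(x)-x^\top By,\qquad B\in[-1,1]^{n\times k}.\tag{2}$$

Here we may take $\omega=1$ and $L=D=nU$.

The lower level of [9] has the objective in (2), with $k=n$ and $B=I$. Its feasible set may be infinite. For strongly convex $F$ and bounded noise, however, all responses lie in a fixed ball [9, proof of Lemma 2], so the set can be replaced by a finite one.

Assumption 3 also covers followers with additional continuous variables in a compact set, provided $y$ enters only the objective and does so linearly. Minimizing these variables out gives a concave function of $y$, and $N$ then counts the discrete parts of the responses.

**Example 1.** Let $S=\{0,1\}^n$, $Y=[0,1]$ and $s(x)=\sum_i2^{-i}x_i$. Put

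$$f(x,y)=\tfrac12s(x)^2+\sum_i(x_i^2-x_i)-y\,s(x),$$

which is strongly convex in $x$. Without noise, the follower merely rounds $y$ to $n$ binary digits. All $2^n$ points are responses. The leader therefore has to minimize $g(x)$ over the whole cube, which is NP-hard for quadratic $g$.

## 3 Two lemmas on strong convexity

The first lemma represents the noise as the slope of a random strongly convex function. The same function serves for all feasible points.

**Lemma 1.** *Let $\xi$ be bounded and let $\theta>0$. There are random maps $G:\mathbb R^n\to\mathbb R$ and $\gamma:\mathbb R^n\to\mathbb R^n$ with the following properties.*

1. *For all $x,x'\in\mathbb R^n$,*
$$G(x')\ge G(x)+\gamma(x)^\top(x'-x)+\theta\|x'-x\|^2.$$
2. *For every $x\in S$ and every Borel set $A\subseteq\mathbb R^n$,*
$$\mathbb P(\xi\in A)\le e^{2\theta D/\sigma}\,\mathbb P(\gamma(x)\in A).$$

*Proof.* Let $q_i:(0,1)\to\mathbb R$ be the quantile function of $\xi_i$. The distribution function is Lipschitz with constant $1/\sigma$, so

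$$q_i(v)-q_i(u)\ge\sigma(v-u)\qquad(u\le v).\tag{3}$$

Since $q_i$ is bounded, we can extend it to $\mathbb R$ by two rays of slope $\sigma$, and (3) remains valid.

Put $\tau=2\theta/\sigma$. Let $W_1,\dots,W_n$ be independent, with $W_i$ uniform on $[-\tau b_i,\,1-\tau a_i]$. Define

$$\gamma_i(x)=q_i(W_i+\tau x_i),\qquad G(x)=\sum_i\int_0^{x_i}q_i(W_i+\tau s)\,ds.$$

By (3), each integrand increases at rate at least $2\theta$. Integration from $x_i$ to $x_i'$ gives the first assertion.

Fix $x\in S$. The variable $W_i+\tau x_i$ is uniform on an interval of length $1+\tau(b_i-a_i)$ that contains $(0,1)$. The event that all these variables lie in $(0,1)$ thus has probability at least $e^{-\tau D}$. Conditioned on this event they are independent and uniform on $(0,1)$, so $\gamma(x)$ has the law of $\xi$. This gives the second assertion. □

The second lemma is deterministic. It limits the number of concave functions that can each be smallest somewhere by a given margin.

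**Lemma 2.** *Let $K$ be a finite set and $\mu>0$. For $x\in K$ let $h_x:[0,1]^k\to\mathbb R$ have a supergradient $p_x\in[-L,L]^k$ at a point $y_x\in[0,1]^k$. Suppose that*

$$h_{x'}(y_x)\ge h_x(y_x)+\mu\qquad\text{for all }x'\ne x.$$

*Then $|K|\le(1+\sqrt{kL/\mu})^k$.*

*Proof.* For $x\ne x'$ we have

$$h_{x'}(y_{x'})+\mu\le h_x(y_{x'})\le h_x(y_x)+p_x^\top(y_{x'}-y_x).$$

Adding the same inequality with $x$ and $x'$ exchanged yields

$$(p_x-p_{x'})^\top(y_{x'}-y_x)\ge2\mu.$$

Set $v_x=y_x-p_x/(2L)\in[-\frac12,\frac32]^k$. From $\|u+w\|^2\ge4u^\top w$ we obtain

$$\|v_{x'}-v_x\|^2\ge4\,(y_{x'}-y_x)^\top\frac{p_x-p_{x'}}{2L}\ge\frac{4\mu}{L}.$$

Hence the points $v_x$ have mutual distance at least $d=2\sqrt{\mu/(kL)}$ in the maximum norm. The open cubes of side $d$ centred at them are disjoint and lie in a cube of side $2+d$. Comparing volumes gives $|K|\le(1+2/d)^k$. □

## 4 The number of regions of stability

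**Theorem 3.** *Under assumptions 1–4,*

$$\mathbb EN\le e^k\left(1+\frac1\omega\sqrt{\frac{2LD}{\sigma}}\right)^{k}.$$

*In the integer bilinear case, $\mathbb EN\le e^k(1+nU\sqrt{2/\sigma})^k$.*

*Proof.* First let $\xi$ be bounded. For $x\in S$ let $A_x$ be the set of noise vectors for which $x$ is a response. This set is closed, because $Y$ is compact and assumption 3 makes $f(x,\cdot)$ continuous.

Apply Lemma 1 with $\theta=k\sigma/(2D)$, and put $K=\{x\in S:\gamma(x)\in A_x\}$. Then

$$\mathbb EN=\sum_{x\in S}\mathbb P(\xi\in A_x)\le e^k\sum_{x\in S}\mathbb P(\gamma(x)\in A_x)=e^k\,\mathbb E|K|.\tag{4}$$

Fix a realization of $G$ and $\gamma$. For $x\in K$ choose $y_x\in Y$ such that $x$ minimizes $x'\mapsto f(x',y_x)+\gamma(x)^\top x'$ over $S$. Put $h_x=f(x,\cdot)+G(x)$. For $x'\ne x$, Lemma 1 gives

$$h_{x'}(y_x)-h_x(y_x)\ge f(x',y_x)-f(x,y_x)+\gamma(x)^\top(x'-x)+\theta\omega^2\ge\theta\omega^2.$$

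So Lemma 2 applies with $\mu=\theta\omega^2$. Since $kL/\mu=2LD/(\sigma\omega^2)$, the assertion follows from (4).

For unbounded $\xi$, condition on $\|\xi\|_\infty\le r$. The coordinates remain independent, and their densities are bounded by a number tending to $1/\sigma$ as $r\to\infty$. As $N\le|S|$, we may pass to the limit. □

The theorem also bounds higher moments, which we need for running times.

**Corollary 4.** *If in addition $S\subseteq\{0,\dots,U\}^n$, then for every integer $c\ge1$*

$$\mathbb EN^c\le e^{ck}\big(1+(U+1)^c\sqrt{2Ln/\sigma}\big)^{ck}.$$

*Proof.* Encode $(x^0,\dots,x^{c-1})\in S^c$ injectively by $z=\sum_i(U+1)^ix^i$. Consider the follower who chooses $z$, has parameters $(y^0,\dots,y^{c-1})\in Y^c$, and minimizes

$$\sum_i(U+1)^if(x^i,y^i)+\xi^\top z.$$

This problem separates into $c$ copies of the original one with the same noise. It therefore has exactly $N^c$ responses. Apply Theorem 3 with $ck$ parameters, $\omega=1$, and the constants $(U+1)^cL$ and $(U+1)^cn$ in place of $L$ and $D$. □

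A further consequence concerns projections of 0/1-polytopes. Their vertices include the extreme supported points of multiobjective optimization.

**Corollary 5.** *Let $S\subseteq\{0,1\}^n$. Let the $(k+1)\times n$ matrix $C$ have independent entries in $[-1,1]$ with densities at most $1/\sigma$. Then the expected number of vertices of $\operatorname{conv}(CS)$ is at most*

$$2(k+1)\,e^k\big(1+2n/\sqrt\sigma\big)^k.$$

*Proof.* Every vertex uniquely minimizes a linear form $w$ with $\|w\|_\infty=1$. Fix an index $i$ and a value $w_i=\pm1$, and condition on the rows of $C$ other than the $i$-th. Write the remaining weights as $2y_l-1$ with $y\in[0,1]^k$. Theorem 3 applies with $\xi$ equal to $w_i$ times the $i$-th row, $L=2n$, $D=n$ and $\omega=1$. Sum over the $2(k+1)$ choices. □

## 5 Sharpness of the bound

The next construction combines a counter with a group of free variables. The counter takes about $1/\sqrt\sigma$ values. For each of them the sum of the free variables runs through its whole range.

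**Theorem 6.** *Let $n\ge3k$, $U\ge1$, $m=\lfloor n/(3k)\rfloor$ and $4^{-m}\le\sigma\le1/25$. There is an instance of (2) with $Y=[0,1]^k$ and a strongly convex quadratic $F$ such that*

$$N\ge\Big(\frac{nU}{60k\sqrt\sigma}\Big)^k\qquad\text{for every }\xi\in[0,\sigma]^n.$$

*Proof.* We construct a block with one parameter, at most $3m$ variables and at least $mU/(10\sqrt\sigma)$ responses. Taking $k$ blocks, each with its own parameter, multiplies the numbers of responses. Unused variables are fixed at zero and given a quadratic cost. Since $m\ge n/(6k)$, this proves the theorem.

Let $J=2^b$ be the largest power of two with $J\le1/(5\sqrt\sigma)$. Then $0\le b\le m$ and $J>1/(10\sqrt\sigma)$. Put

$$\nu=mU,\qquad a=\sigma/\nu,\qquad\beta=5\sigma J\le1,\qquad w_l=5m\beta\,2^l\quad(0\le l<b).$$

The block has two kinds of variables.

- There are $m$ free variables in $\{0,\dots,U\}$, with sum $u$. Their entries in $B$ equal $\beta$.
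- For each $l$ there are $\lceil w_l\rceil$ variables, all required to equal $Uz_l$ with $z_l\in\{0,1\}$. Their entries in $B$ equal $w_l/\lceil w_l\rceil$.

Since $\sum_lw_l<25m\sigma J^2\le m$, there are at most $m+b\le2m$ variables of the second kind. With $j=\sum_l2^lz_l$ and $s=u+5\nu j$ we have $B^\top x=\beta s$.

Take first the convex quadratic function $F_0(x)=\frac a{2\beta^2}(B^\top x)^2$. Up to a term independent of $x$, the follower's objective is

$$\tfrac a2\,(s-5\nu Jy)^2+\xi^\top x,\qquad\text{where }0\le\xi^\top x\le3\nu\sigma.\tag{5}$$

Fix $j_0\in\{0,\dots,J-1\}$ and $t\in[0,2\nu]$. Define $y\in[0,1]$ by $5\nu Jy=5\nu j_0+t$. The point with $j=j_0$ and $u=\nu$ has value at most $\frac a2\nu^2+3\nu\sigma=\frac72\nu\sigma$ in (5). Every point with $j\ne j_0$ has $|s-5\nu Jy|\ge3\nu$, and hence value at least $\frac92\nu\sigma$. So all optimal points have $j=j_0$.

List the noise coefficients of the free variables, each $U$ times, as $c_1\le\dots\le c_\nu$. For $j=j_0$ and given $u$, the least value of (5) is

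$$\tfrac a2(u-t)^2+c_1+\dots+c_u+\text{const}.$$

Its increment from $u-1$ to $u$ equals $a(t_u-t)$, where $t_u=u-\frac12+c_u/a$. These numbers satisfy

$$t_1\ge\tfrac12,\qquad t_{u+1}\ge t_u+1,\qquad t_\nu\le2\nu-\tfrac12.$$

Given $u_0\in\{0,\dots,\nu\}$, choose $t=0$ if $u_0=0$ and $t=t_{u_0}+\frac12$ otherwise. Then the optimal points have $(j,u)=(j_0,u_0)$, and every point with another pair is worse by at least $a/2$.

Finally put $F=F_0+\theta\|x\|^2$ with $0<3mU^2\theta<a/2$. This function is strongly convex, and the added term is too small to change the optimal pair. All $(\nu+1)J$ pairs therefore occur among the responses. □

Uniform noise on $[0,\sigma]$ satisfies assumption 4. In the range of Theorem 6 we have $nU/\sqrt\sigma\ge15$, so Theorem 3 gives $\mathbb EN\le(5nU/\sqrt\sigma)^k$. This proves the two-sided estimate of the introduction. Some lower restriction on $\sigma$ is necessary, because $N\le(U+1)^n$.

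For linear $F$ and binary variables, the bound is still sharp up to logarithmic factors.

**Example 2.** Let $J=2^b$. Let $S\subseteq\{0,1\}^{3b}$ consist of the binary digits of the pairs $(s,s^2)$ with $0\le s<J$. The function

$$f(x,y)=\frac{s^2}{2J^2}-\frac{ys}{J}$$

is linear in these digits, with coefficients bounded by one. Let the noise be uniform on $[0,\sigma]$, and suppose $6bJ^2\sigma<1$. Then $s$ is the unique optimal solution at $y=s/J$. So the optimal value has at least $J-1$ breakpoints in $(0,1)$.

Take $r$ independent copies with a common parameter. Each possible breakpoint has a continuous distribution, so almost surely no two copies share one. Thus $N\ge r(J-1)$ with $n=3br$. Choosing $b$ maximal and using $k$ such groups gives

$$N=\Omega\Big(\big(n\,\sigma^{-1/2}\log^{-3/2}(1/\sigma)\big)^k\Big)$$

for small $\sigma$ and $n\ge3bk$.

## 6 Global solution using the regions of stability

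In this section we assume (2), and we let $Y$ be convex with nonempty interior. We also assume that $F$ is differentiable and strongly convex, or that $U=1$. In either case each of the convex sets

$$R(x)=\{p\in\mathbb R^n:F(x)-p^\top x\le F(x')-p^\top x'\ \ \forall x'\in S\}$$

has nonempty interior. In the first case this is [9, Lemma 1]. In the second, large multiples of the vector $(2x_i-1)_i$ are interior points.

Note that $x\in\Psi(y)$ if and only if $By-\xi\in R(x)$. At an interior point $p$ of $R(x)$ the minimizer $x$ is unique, since a tie with $x'$ would give $p+t(x'-x)\notin R(x)$ for all $t>0$.

**Lemma 7.** *Almost surely, for every $x\in S$, the points $y\in Y$ with $\Psi(y)=\{x\}$ are dense in $Y_x$.*

*Proof.* The point $x$ is a response if and only if $\xi$ belongs to the convex set $BY-R(x)$. The boundary of this set has measure zero. Relative interiors of convex sets commute with linear maps and sums [18, Theorem 6.6 and Corollary 6.6.2], so its interior is $B(\operatorname{int}Y)-\operatorname{int}R(x)$.

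Hence, almost surely, every response $x$ has a point $\bar y\in Y$ with $B\bar y-\xi\in\operatorname{int}R(x)$. For $y\in Y_x$, all points of the segment $(y,\bar y]$ have the same property. □

Write $\ell_x(y)=F(x)+\xi^\top x-x^\top By$ and $v=\min_{x\in S}\ell_x$. A *follower call* at $y\in[0,1]^k$ returns $v(y)$ and one optimal point $x$. Together with $B$, this determines $\ell_x$.

**Theorem 8.** *Let $k$ be fixed. Under the assumptions of this section, an algorithm that knows only $B$ and uses follower calls computes a set $K\subseteq S$ with the following properties.*

1. *The expected number of calls is $O((1+nU/\sqrt\sigma)^k)$. The expected number of other operations is polynomial in $n$, $U$ and $1/\sigma$.*
2. *Almost surely $K$ contains all responses. For $x\in K$,*
$$Y_x=\{y\in Y:\ell_x(y)\le\ell_{x'}(y)\ \ \forall x'\in K\}.$$
3. *Almost surely*
$$\min_Y\phi_o=\inf_Y\phi_p=\min_{x\in K}\ \min_{y\in Y_x}g(x,y),$$
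*where empty regions are omitted.*

*Proof.* We use the outer approximation method of Eisner and Severance [8] in its multiparametric form; see also [4]. For nonempty $K\subseteq S$ put

$$P_K=\{(y,t):y\in[0,1]^k,\ t\le\ell_x(y)\ \ \forall x\in K\}\supseteq P_S.$$

Start with the point returned at $y=0$. While $P_K$ has an unmarked vertex $(y,t)$, call the follower at $y$. If $v(y)=t$, mark the vertex. Otherwise add the returned point to $K$.

A marked vertex lies in $P_S$. It is therefore a vertex of $P_S$ and of every later $P_K$. So there are at most $N_0+V$ calls, where $N_0$ is the number of responses on $[0,1]^k$ and $V$ is the number of vertices of $P_S$. At termination all vertices of $P_K$ lie in $P_S$. Both polyhedra have the same recession cone, so $P_K=P_S$.

1.) Theorem 3 bounds $\mathbb EN_0$. To bound $V$, consider an auxiliary follower. Its feasible set $S'$ consists of all means $z=\frac1{k+1}\sum_{i=0}^kx^i$ of points of $S$. Its cost $F'(z)$ is the least value of $\frac1{k+1}\sum_iF(x^i)$ over the representations of $z$. With the same $B$ and $\xi$, its optimal value is again $v$. Let $N'$ be its number of responses on $[0,1]^k$.

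Let $(y,v(y))$ be a vertex of $P_S$, with $y$ in the relative interior of a face $T$ of the cube. No nonzero direction $d$ of $T$ satisfies $(x-x')^\top Bd=0$ for all $x,x'\in\Psi(y)$. Otherwise $v$ would be affine on a short segment through $y$. Thus we can choose $x^0,\dots,x^k\in\Psi(y)$, with repetitions allowed, such that among the directions of $T$ the system

$$(x^i-x^0)^\top Bd=0,\qquad i=1,\dots,k,\tag{6}$$

has only the solution $d=0$. Assign their mean $z$ to the vertex. It is optimal for the auxiliary follower at $y$, and the chosen representation attains $F'(z)$.

Suppose $z$ is also assigned to a vertex above $y'\in T$. Then the mean of the numbers $\ell_{x^i}(y')$ equals $v(y')$, so every $x^i$ belongs to $\Psi(y')$. Hence $d=y'-y$ solves (6), and $y'=y$.

The cube has $3^k$ nonempty faces, so $V\le3^kN'$. Theorem 3 with $\omega=1/(k+1)$ gives

$$\mathbb EV\le(3e)^k\big(1+(k+1)nU\sqrt{2/\sigma}\big)^k.$$

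The vertices of $P_K$ can be found by testing all choices of $k+1$ of its inequalities. The remaining work is therefore polynomial in $n$ and $N_0$, with a degree depending only on $k$. Corollary 4 bounds its expectation.

2.) Since $P_K=P_S$, we have $v=\min_{x\in K}\ell_x$ on the cube. This gives the formula for $Y_x$. It also shows that $K$ contains every point that is the unique optimal solution for some $y$. By Lemma 7, almost surely every response is such a point.

3.) The formula for $\min\phi_o$ follows from part 2. For $y\in Y_x$, Lemma 7 gives a sequence $y^r\to y$ with $\phi_p(y^r)=g(x,y^r)$. Hence $\inf\phi_p\le g(x,y)$, and so $\inf\phi_p\le\min\phi_o$. The reverse inequality follows from $\phi_o\le\phi_p$. □

Suppose in addition that $Y$ is a polytope given by inequalities, and that each $g(x,\cdot)$ is affine with efficiently computable coefficients. This includes pricing objectives. Then part 3 requires only $|K|$ linear programs in $k$ variables. A global optimistic solution and the pessimistic optimal value are thus found with expected polynomial work apart from the follower calls. The sets $\Psi(y)$, which generate the cones in the optimality conditions of [9], are also known for every $y\in Y$.

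## 7 Lower level constraints depending on the leader

We now replace the lower level by

$$\Psi(y)=\operatorname{Argmin}\big\{f(x,y)+\xi_0^\top x:\ x\in S,\ \ h_j(x,y)+\xi_j^\top x\le\eta_j,\ j=1,\dots,m\big\}.\tag{7}$$

This set may be empty. We keep assumption 1 and Definition 1. Assumptions 2–4 are replaced by the following.

- $S\subseteq\{0,\dots,U\}^n$ with $U\ge1$. Constraints not involving $y$ are included in $S$ and are not perturbed.
- All functions $f(x,\cdot)$ and $h_j(x,\cdot)$ are Lipschitz with constant $L>0$ in the maximum norm.
- The function $h_j$ depends on $x$ only through the coordinates in a set $I_j$. We put $I_0=\{1,\dots,n\}$ and $M=\sum_{j=0}^m|I_j|$.
- The numbers $\eta_j$ and $\xi_{ji}$ with $i\in I_j$ are independent and uniform on $[0,\sigma]$. All other $\xi_{ji}$ are zero.

The perturbation thus respects the sparsity of the constraints. It is meant for inequalities, and would not preserve an equation linking the two levels. In the next bound the number $m$ of constraints does not enter the exponent.

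**Theorem 9.** *For the lower level (7),*

$$\mathbb EN\le e^k\Big(1+\frac{3LMU^2}{k\sigma}\Big)^k.$$

*Proof.* Put $\varepsilon=2k\sigma/(3MU^2)$. Choose independent variables $W_{ji}$ uniform on $[-\varepsilon U,\sigma]$ and $V_j$ uniform on $[-\varepsilon U^2|I_j|/2,\sigma]$. To each $x\in S$ assign the data

$$\xi_{ji}(x)=W_{ji}+\varepsilon x_i\quad(i\in I_j),\qquad\eta_j(x)=V_j+\frac\varepsilon2\sum_{i\in I_j}x_i^2.$$

For fixed $x$, these numbers are independent, and each is uniform on an interval containing $[0,\sigma]$. They all fall into $[0,\sigma]$ with probability at least

$$\exp\Big(-\frac{\varepsilon MU}{\sigma}-\frac{\varepsilon MU^2}{2\sigma}\Big)\ge e^{-k}.$$

Conditioned on this event they have the law of the true noise. The set of data for which $x$ is a response is a projection of a $\sigma$-compact set, and hence Borel. As in (4), we get $\mathbb EN\le e^k\,\mathbb E|K|$, where $K$ is the set of points that are responses for their own data.

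For $x\in K$ choose a parameter $y_x$ at which $x$ is optimal for its own data. We claim that

$$\|y_x-y_{x'}\|_\infty\ge\frac{\varepsilon}{2L}\qquad\text{for distinct }x,x'\in K.\tag{8}$$

Suppose that (8) fails for some pair. Write $c_j^x(x',y)=h_j(x',y)+\xi_j(x)^\top x'-\eta_j(x)$ for the $j$-th constraint function with the data of $x$. Expanding gives

$$c_j^x(x',y)=c_j^{x'}(x',y)-\frac\varepsilon2\sum_{i\in I_j}(x_i-x_i')^2.$$

If $x$ and $x'$ agree on $I_j$, then $c_j^x(x',y_x)=c_j^x(x,y_x)\le0$. Otherwise

$$c_j^x(x',y_x)\le c_j^{x'}(x',y_{x'})+L\|y_x-y_{x'}\|_\infty-\frac\varepsilon2<0.$$

So $x'$ is feasible at $y_x$ for the data of $x$. By symmetry, $x$ is feasible at $y_{x'}$ for the data of $x'$. Adding the two optimality inequalities yields

$$\varepsilon\|x-x'\|^2\le f(x',y_x)-f(x',y_{x'})+f(x,y_{x'})-f(x,y_x)<\varepsilon.$$

This is impossible for distinct integer points, which proves (8). Comparing volumes as in Lemma 2 gives $|K|\le(1+2L/\varepsilon)^k$. □

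The square-root law does not extend to this setting.

**Example 3.** Let $x\in\{0,1\}^b$ encode the integer $s\in\{0,\dots,J-1\}$, where $J=2^b$ and $bJ\sigma<1$. Take $Y=[0,1]$, $f=-s/J$ and $h_1=s/J-y$.

The perturbed objective decreases strictly with $s$. The point $s$ is feasible exactly when

$$y\ge t_s:=s/J+\xi_1^\top x-\eta_1,$$

and $t_0\le0<t_1<\dots<t_{J-1}<1$. The response therefore increases at $J-1$ places. For $r$ independent copies with a common parameter, these places are almost surely distinct. So $N\ge r(J-1)$, while $M=2rb$ and $L=U=1$.

Choosing $b$ maximal and using $k$ such groups gives

$$N=\Omega\Big(\big(M\sigma^{-1}\log^{-2}(1/\sigma)\big)^k\Big)$$

for small $\sigma$ and $M=2rbk$. Thus the exponents of $M$ and $1/\sigma$ in Theorem 9 cannot be lowered.

Exact methods such as those of [13, 15] generate follower responses one at a time. Theorem 9 bounds the expected number of rounds of the following method of this type.

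**Corollary 10.** *All responses of (7) can be listed by solving $N+1$ single-level feasibility problems and $N$ lower level problems.*

*Suppose moreover that $k$ is fixed, that $Y$ is a polytope given by inequalities, and that $f$, $g$ and the $h_j$ are affine in $y$ with efficiently computable coefficients. Then the infima of $\phi_o$ and $\phi_p$ over $\{y\in Y:\Psi(y)\ne\emptyset\}$ can be computed from this list in time polynomial in $N$ and the size of the input.*

*Proof.* Start with $K=\emptyset$. Search for $y\in Y$ and $x\in S\setminus K$ such that $x$ is feasible at $y$, and every $x'\in K$ is either infeasible at $y$ or no better than $x$ there.

If no such pair exists, $K$ contains all responses. Otherwise solve the lower level at $y$. If $x$ is optimal, add it to $K$. If not, the returned optimal point is feasible and better than $x$, so it lies outside $K$, and we add that point. Each successful search adds a new response, which proves the first assertion.

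For the second, form the arrangement in $\mathbb R^k$ of the following hyperplanes: the facet hyperplanes of $Y$, those where a constraint is tight for some $x\in K$, and those where two points of $K$ have equal follower cost or equal leader cost. Equations that do not define a hyperplane are omitted.

For fixed $k$, the faces of this arrangement can be listed in polynomial time. On each relatively open face inside $Y$, the set $\Psi(y)$ is constant. If it is nonempty, $\phi_o$ and $\phi_p$ are affine on the face. Their infima there are found by evaluating these affine functions at the vertices of its closure. □

The single-level problems in Corollary 10 may themselves be hard. What Theorem 9 guarantees is that their expected number is polynomial in $L$, $M$, $U$ and $1/\sigma$ for fixed $k$.

## References

[1] E. Bach and S. Huiberts, Optimal smoothed analysis of the simplex method, preprint, 2025

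[2] R. Beier, H. Röglin and B. Vöcking, The smoothed number of Pareto optimal solutions in bicriteria integer optimization, Proceedings of IPCO, 2007

[3] R. Beier and B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM Journal on Computing, 2006, Vol. 35

[4] F. Bökler and P. Mutzel, Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems, Proceedings of ESA, 2015

[5] T. Brunsch and H. Röglin, Improved smoothed analysis of multiobjective optimization, Journal of the ACM, 2015, Vol. 62

[6] S. Dempe, Foundations of Bilevel Programming, Kluwer, Dordrecht, 2002

[7] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, Journal of Approximation Theory, 1974, Vol. 10

[8] M. J. Eisner and D. G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, Journal of the ACM, 1976, Vol. 23

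[9] D. Fanghänel, Optimality criteria for bilevel programming problems using the radial subdifferential, preprint, TU Bergakademie Freiberg, 2005

[10] M. P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584, 2026

[11] J. A. Kelner and E. Nikolova, On the hardness and smoothed complexity of quasi-concave minimization, Proceedings of FOCS, 2007

[12] M. Köppe, M. Queyranne and C. T. Ryan, Parametric integer programming algorithm for bilevel mixed integer programs, Journal of Optimization Theory and Applications, 2010, Vol. 146

[13] L. Lozano and J. C. Smith, A value-function-based exact approach for the bilevel mixed-integer programming problem, Operations Research, 2017, Vol. 65

[14] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Mathematical Journal, 1962, Vol. 29

[15] A. Mitsos, Global solution of nonlinear mixed-integer bilevel programs, Journal of Global Optimization, 2010, Vol. 47

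[16] A. Moitra and R. O'Donnell, Pareto optimal solutions for smoothed analysts, SIAM Journal on Computing, 2012, Vol. 41

[17] E. Nikolova, J. A. Kelner, M. Brand and M. Mitzenmacher, Stochastic shortest paths via quasi-convex maximization, Proceedings of ESA, 2006

[18] R. T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970

[19] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, Journal of the ACM, 2004, Vol. 51

[20] N. Sugishita and M. Carvalho, On the computational complexity of bilevel integer linear programming, arXiv:2607.15369, 2026

[21] N. Ta-Shma, A simple proof of the isolation lemma, Electronic Colloquium on Computational Complexity, 2015
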